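\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newenvironment{proofof}[1]{\begin{proof}[\textbf{Proof of #1}]}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}

\title{\textbf{Which linear differential equations survive convergence in
probability? A note on constrained kernels and universal consistency}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

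\begin{abstract}
Many kernels used in the physical sciences are built so that all functions in
their reproducing kernel Hilbert space (RKHS) solve a system of linear partial
differential equations with constant coefficients. Such kernels are not
universal. For bounded loss functions, however, what matters is the closure of
the RKHS with respect to convergence in probability. We determine this closure
for every such system. If the input distribution has a positive density, the
closure is an explicit finite sum of spaces of ridge type, and its locally
integrable elements are exactly the solutions of a weaker system, which is
obtained by primary decomposition and elimination. The RKHS is dense for all
input distributions unless the system forces a scalar component of the solutions
to satisfy a product of transport equations. Thus kernels for the heat equation,
the Klein--Gordon equation, or the wave equation in two space variables can learn
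every bounded regression function, whereas kernels for the wave equation in one
space variable cannot.
\end{abstract}

\noindent{\bf Key words and phrases.} Convergence in probability; dense;
reproducing kernel Hilbert space; universal consistency; fundamental principle;
Runge approximation; Lusin theorem.

\section{Introduction}\label{intro}

A kernel method can only be universally consistent if its reproducing kernel
Hilbert space (RKHS) $H$ is large. The usual requirement is that the kernel is
universal, i.e., that $H$ is uniformly dense in the continuous functions on a
compact input space. Asking instead for denseness in $L_p(\PP)$ for all
distributions $\PP$ and some $p\in[1,\infty)$ gives the same kernels, see
\citet{CarmeliEtAl2010}. \citet{CDX2016} proposed to work with convergence in
probability. Using the theorems of Lusin and Dugundji, they showed that a class
of Hilbert space valued functions which approximates all continuous functions in
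probability also approximates all measurable functions. They further observed
that such a class reaches the Bayes risk after clipping. The concrete kernels in
their note are all universal, so one may wonder how much is gained by the weaker
topology.

Differential constraints provide a natural test. There are kernels whose RKHS
consists of divergence-free or curl-free fields, see \citet{NarcowichWard1994}
and \citet{MacedoCastro2008}, and \citet{HarkonenEtAl2023} construct kernels for
arbitrary linear systems with constant coefficients. The equations pass to
uniform limits and to local $L_1$ limits, so these kernels are not universal on
any ball. In this note we ask which of the equations pass to limits in
probability.

The answer is sensitive to terms of lower order. Every solution of
$u_{tt}=u_{xx}$ on $\R^2$ satisfies a linear relation between its values at the
corners of a characteristic parallelogram, and this relation is inherited by
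almost everywhere limits. In contrast, we will see that the smooth solutions of
\[
  u_{tt}=u_{xx}-\mu u,\qquad \mu\neq0,
\]
approximate every measurable function in probability, for every distribution on
$\R^2$. In general we attach to a system $N$ an explicit weaker system
$N^\flat$. The solutions of $N$ and those of $N^\flat$ have the same closure for
every input distribution. For distributions with a positive density we identify
all elements of this closure and show that precisely the equations in $N^\flat$
survive.

To describe the statistical consequence, let $(x_1,y_1),\dots,(x_n,y_n)$ be
independent and identically distributed observations in $\R^d\times[-M,M]^m$,
and write $\widehat f$ for the function obtained from $f:\R^d\to\R^m$ by clipping
each coordinate to $[-M,M]$. Let $f_n$ be a measurably chosen minimizer of
\begin{equation}\label{RERM}
  \frac1n\sum_{i=1}^n\bigl|y_i-\widehat f(x_i)\bigr|^2+\lambda_n\|f\|_H^2,
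  \qquad f\in H.
\end{equation}
We obtain a necessary and sufficient algebraic condition on the system for the
universal consistency of $\widehat f_n$. If it holds, then $\widehat f_n$ is
consistent for regression functions which violate the system, although every
$f_n$ solves it exactly.

The closest earlier results are of two kinds. The first are theorems of Lusin
type. \citet{Alberti1991} proved that a measurable vector field agrees with a
continuous gradient outside a set of small Lebesgue measure.
\citet[Thm.~1.7]{DeMasiGasparetto2023} extended this to first order systems
satisfying a sufficient algebraic condition. For these operators their conclusion
is stronger than approximation in Lebesgue measure, but such exact agreement is
impossible, e.g., for elliptic equations. The second are theorems of Runge type.
Those of \citet{Lax1956} and \citet{Malgrange1956} readily give denseness in
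probability for a single elliptic equation in dimension at least two. We refer to
\citet{Kalmes2018} for certain non-elliptic operators and to
\citet{CiasKalmes2026} for square systems. To our knowledge, neither the closure
in probability nor a criterion for denseness has been given for general systems.
We make no assumption on the order, the type, or the number of equations.

Our treatment of measurable limits borrows from \citet{Austin2013}, who studied
partial difference equations on compact abelian groups by repeated differencing
and measurable group cohomology. On the statistical side, we refer to
\citet{SteinwartHushScovel2006} for general conditions under which a function
class approximates the Bayes risk. \citet{BonaPellissierEtAl2026} study the
universal consistency of kernel methods in which a differential equation enters
as an additional loss term rather than as a constraint on $H$.

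Section~\ref{kernels} introduces the kernels, and Section~\ref{tools} collects
the known results from function theory and cohomology that we need. Our results
are Theorems~\ref{thm.closure} and~\ref{thm.dense} in Section~\ref{result}.

\section{Kernels and differential constraints}\label{kernels}

For $a,b\in\C^d$ we write $a\cdot b=\sum a_ib_i$, without conjugation. The
complex span of a subspace $W\subset\R^d$ is denoted by $W_\C$. The orthogonal
projection onto $W$ and its complex linear extension are denoted by $\pi_W$.

Let $\C[\zeta]=\C[\zeta_1,\dots,\zeta_d]$. A vector $q\in\C[\zeta]^m$ acts on
$u:\R^d\to\C^m$ by $q(\partial)u=\sum_i q_i(\partial)u_i$. A \emph{system} is a
submodule $N\subset\C[\zeta]^m$, i.e., a finite list of equations together with
all their differential consequences. We put
\[
  S(N):=\{u\in C^\infty(\R^d,\C^m):\ q(\partial)u=0\text{ for all }q\in N\}.
\]
Every system is a finite intersection of primary submodules. To a primary
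submodule $N$ belongs an irreducible algebraic variety $V\subset\C^d$, and every
polynomial which vanishes on $V$ has a power that multiplies $\C[\zeta]^m$ into
$N$. The following facts belong to the fundamental principle of Ehrenpreis and
Palamodov. See \citet{Palamodov1970}, \citet[Ch.~8]{Bjork1979},
\citet{Oberst1990}, and the survey by \citet{AitElManssourEtAl2021}.

\begin{theorem}[Fundamental principle]\label{thm.EP}
Let $N$ and $N'$ be systems.
\begin{enumerate}
\item If $q(\partial)u=0$ for all $u\in S(N)$, then $q\in N$.
\item $S(N\cap N')=S(N)+S(N')$.
\item If $N$ is primary with variety $V$, then there are finitely many
  $b_i\in\C[x,\zeta]^m$ such that the functions
  $x\mapsto b_i(x,\zeta)e^{\zeta\cdot x}$, $\zeta\in V$, lie in $S(N)$ and span a
  subspace which is dense for locally uniform convergence. If $N$ is a prime
  ideal, then $b_1=1$ suffices.
\end{enumerate}
\end{theorem}

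We consider continuous kernels $k:\R^d\times\R^d\to\R^{m\times m}$. The RKHS $H$
then consists of continuous $\R^m$-valued functions. The kernel is
\emph{strictly positive definite} if and only if $H$ interpolates arbitrary data
on every finite set.

\begin{definition}
We call $k$ a \textbf{kernel for the system} $N$ if $H+iH$ and $S(N)$ have the
same closure with respect to locally uniform convergence.
\end{definition}

Every system generated by equations with real coefficients has such a kernel.
Indeed, take a dense sequence $(u_j)$ of real solutions and put
$k(x,x')=\sum_j a_ju_j(x)u_j(x')^{\top}$, where $a_j>0$ decreases fast enough.
The usual curl-free and divergence-free Gaussian kernels are kernels for
$\operatorname{curl}u=0$ and $\operatorname{div}u=0$. This follows from
Poincar\'e's lemma, because the Gaussian RKHS is dense in $C^\infty(\R^d)$.
Further kernels appear in Example~\ref{ex.stationary}.

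For a Borel probability measure $\PP$ on $\R^d$, we equip the space
$L_0(\PP,\C^m)$ of equivalence classes of measurable functions with convergence
in probability. Locally uniform convergence implies convergence in
$L_0(\PP,\C^m)$. Continuous functions are dense by \citet[Thm.~4.2]{CDX2016},
and hence so are smooth functions.

\section{Curves, Carlson's theorem, and measurable cohomology}\label{tools}

Every finite subset of an irreducible variety $V\subset\C^d$ of positive
dimension lies on an irreducible algebraic curve $\Gamma\subset V$. This is a
consequence of Bertini's theorem, see e.g., \citet[Sect.~1]{CharlesPoonen2016}.
By normalization, $\Gamma$ is the set of finite values of a $\C^d$-valued
meromorphic map on a compact connected Riemann surface. The next result can be
found in \citet[Sect.~5.8]{Titchmarsh1939}.

\begin{theorem}[Carlson's theorem]\label{thm.Carlson}
Let $\Phi$ be holomorphic on a closed half-plane, with
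$|\Phi(w)|\le Ce^{C|w|}$. If $|\Phi(w)|\le Ce^{-\delta|w|}$ on the boundary line
for some $\delta>0$, then $\Phi=0$.
\end{theorem}

By a \emph{Polish module} we mean a separable, completely metrizable topological
vector space $A$ with a continuous linear action $T=(T_t)_{t\in\R}$. Local
convexity is not required, and the open mapping theorem holds for such spaces.
We write $A^T$ for the set of fixed vectors, and $L_0(W,A)$ for the measurable
$A$-valued maps on a Euclidean space $W$, with local convergence in Lebesgue
measure.

A \emph{cocycle} in $A$ is a continuous map $\kappa:\R\to A$ with
$\kappa(s+t)=\kappa(s)+T_s\kappa(t)$. It is a \emph{coboundary} if
$\kappa(t)=T_tg-g$ for some $g\in A$. \citet{Moore1976} defined measurable
cohomology groups $\HH^p(T,A)$, $p\ge0$, where $\HH^0(T,A)=A^T$ and $\HH^1(T,A)$
is the group of cocycles modulo coboundaries. We use only the following
properties.

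\begin{theorem}[Measurable cohomology of $\R$]\label{thm.Moore}
\mbox{}
\begin{enumerate}
\item The cocycles form a closed subspace of $L_0(\R,A)$.
\item A short exact sequence $0\to A'\to A\to A''\to0$ of Polish modules induces
  a long exact sequence
  \[
   \cdots\to\HH^p(T,A')\to\HH^p(T,A)\to\HH^p(T,A'')\to\HH^{p+1}(T,A')\to\cdots.
  \]
\item If $T$ acts on $L_0(\R,A)$ by translating the variable, then
  $\HH^p(T,L_0(\R,A))=0$ for $p\ge1$.
\item Let $T$ act on a finite-dimensional space $E$ and pointwise on
  $A=L_0(W,E)$. Then $\HH^p(T,A)=0$ for $p\ge2$, and the cocycles in $A$ are the
  maps $t\mapsto\int_0^tT_re\,dr$, $e\in A$, where the integral is taken
  pointwise.
\end{enumerate}
\end{theorem}

Parts (i)--(iii) are in \citet[Part~III]{Moore1976}. For $W=\{0\}$, part (iv)
holds because measurable and continuous cohomology agree for $E$, see
\citet[Thm.~A]{AustinMoore2013}, and the latter is the cohomology of the
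one-dimensional Lie algebra by van Est's theorem. The general case follows by
Fubini's theorem and a measurable choice of primitives. This is the direct
integral theorem in \citet[Part~IV]{Moore1976}.

\section{Result}\label{result}

We first define the weaker system. It keeps, from each primary component, the
equations which differentiate only in those real directions in which the
frequency is fixed.

\begin{definition}\label{def.relax}
Let $N=N_1\cap\dots\cap N_r$ be a primary decomposition with varieties
$V_1,\dots,V_r$, and put
\[
  U_j:=\{h\in\R^d:\ h\cdot\zeta\text{ is constant on }V_j\},\qquad
  W_j:=U_j^\perp .
\]
Let $\C[U_j]$ be the unital algebra generated by the forms $h\cdot\zeta$,
$h\in U_j$, and let $N_j^\flat$ be the system generated by $N_j\cap\C[U_j]^m$.
The \textbf{relaxed system} is
\[
  N^\flat:=N_1^\flat\cap\dots\cap N_r^\flat\subset N.
\]
\end{definition}

Next we define the spaces of ridge type. Let $\cM:=L_0(\R^d,\C^m)$, with respect
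to Lebesgue measure. Let $W\subset\R^d$ be a subspace, let $c\in\C^d$, and let
$E\ne\{0\}$ be a finite-dimensional translation invariant space of functions
$p(x)e^{c\cdot x}$, $p\in\C[x]^m$. We call the space of finite sums
\begin{equation}\label{block}
  B=B(W,E):=\Bigl\{\sum_i g_i(\pi_Wx)\,e_i(x):\ g_i\in L_0(W,\C),\ e_i\in E\Bigr\}
  \subset\cM
\end{equation}
a \emph{block} with \emph{rank} $\dim W$ and \emph{carrier} $c+W_\C$. The
carrier is the common zero set of the functions $h\cdot(\zeta-c)$,
$h\in W^\perp$.

Translations act on $E$ by invertible matrices. Hence $B$ does not change if
every $e\in E$ is replaced by $e\circ\pi_{W^\perp}$, and we may assume that the
elements of $E$ are constant along $W$. By passing to almost everywhere
convergent subsequences and using Fubini's theorem, we then see that $B$ is
closed in $\cM$ and isomorphic to $L_0(W,E)$. The space
$B^\infty:=B\cap C^\infty$ consists of the smooth functions which agree on each
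coset of $W^\perp$ with an element of $E$. These are the sums \eqref{block} with
smooth $g_i$.

The sum of two blocks with the same carrier is a block. If $C\subset B$ are
blocks, then the carrier of $C$ is contained in that of $B$. Indeed, for each
$\zeta$ in the carrier of $C$ there is a non-zero function
$p(x)e^{\zeta\cdot x}$ in $C$. It lies in $B^\infty$, so it is annihilated by a
power of $h\cdot\nabla-h\cdot c$ for each $h\in W^\perp$, and this forces
$h\cdot(\zeta-c)=0$.

\begin{lemma}\label{lem.relax}
In the situation of Definition~\ref{def.relax}, put
$E_j:=\{u\circ\pi_{U_j}:u\in S(N_j)\}$. Then $B_j:=B(W_j,E_j)$ is a block,
$B_j^\infty=S(N_j^\flat)$, and $S(N^\flat)=B_1^\infty+\dots+B_r^\infty$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem.relax}}
We omit the index $j$. Let $c$ be the constant value of $\pi_U$ on $V$, and put
$Q:=N\cap\C[U]^m$. For each $h\in U$, a power of $h\cdot(\zeta-c)$ multiplies
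$\C[U]^m$ into $Q$. Hence $\C[U]^m/Q$ has finite dimension, and the space
$\widetilde E$ of smooth solutions of $Q$ on $U$ consists of functions
$p(x)e^{c\cdot x}$. The pairing $(e,q)\mapsto q(\partial)e(0)$ therefore embeds
$\widetilde E$ into the dual of $\C[U]^m/Q$.

We regard $E$ as a subspace of $\widetilde E$. If $q\in\C[U]^m$ pairs to zero
with all of $E$, then $q(\partial)u(0)=0$ for all $u\in S(N)$. Translation
invariance and Theorem~\ref{thm.EP}(i) give $q\in Q$. Thus $E$ fills the whole
dual, and $E=\widetilde E$. This proves the first two assertions. The third
follows from Theorem~\ref{thm.EP}(ii).
\end{proofof}

The next lemma takes the place of Dugundji's theorem. It extends continuous
functions from suitable compact sets to global solutions, up to a small error.

\begin{lemma}\label{lem.extension}
For each $j$ there is a basis $v_1,\dots,v_l$ of $W_j$ with the following
property. Let $K\subset\R^d$ be compact, and suppose that each of the sets
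$v_i\cdot K\subset\R$ is nowhere dense. Then every function
$g(\pi_{W_j}x)e(x)$ with $g$ continuous and $e\in E_j$ is a uniform limit on $K$
of elements of $S(N_j)$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem.extension}}
We omit the index $j$, and $c$ is again the value of $\pi_U$ on $V$. If $V$ is a
point, then $W=\{0\}$ and $E=S(N)$, and there is nothing to prove. Otherwise, let
$b$ run through the finitely many polynomials in Theorem~\ref{thm.EP}(iii). By
passing a curve through sufficiently many points of $V$, we find an irreducible
curve $\Gamma\subset V$ such that
\begin{itemize}
\item[(a)] $h\cdot\zeta$ is non-constant on $\Gamma$ for every
  $h\in W\setminus\{0\}$;
\item[(b)] for each $b$, the polynomials $b(\cdot,\zeta)$, $\zeta\in\Gamma$, span
  the same finite-dimensional space as the $b(\cdot,\zeta)$, $\zeta\in V$.
\end{itemize}

\emph{Choice of the basis.} Suppose that $v_1,\dots,v_{i-1}\in W$ have been
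chosen and that $i\le\dim W$. Let $F$ be their span and put
$\rho:=\pi_{F^\perp}$. By (a), $\rho(\zeta)$ is non-constant on $\Gamma$, so it
has a pole on the Riemann surface of $\Gamma$. In a local parameter $t$ which
puts this pole at $t=\infty$, we have
\begin{equation}\label{pole}
  \rho(\zeta(t))=at^n+O(|t|^{n-1}),\qquad n\ge1,\quad
  0\ne a\in(W\cap F^\perp)_\C ,
\end{equation}
because $\pi_U\zeta$ is constant. After rotating $t$, we may assume that
$\operatorname{Re}a\ne0$. We put $v_i:=\operatorname{Re}a\in W\cap F^\perp$.

\emph{Splitting an annihilating measure.} Let $\sigma$ be a $\C^m$-valued
measure on $K$ which annihilates $S(N)$. We show by induction on $i$ that
\begin{equation}\label{annih}
  \int e^{(\eta+\zeta)\cdot x}\,b(x,\zeta)\cdot d\sigma(x)=0
  \qquad\text{for all }\zeta\in\Gamma,\
  \eta\in\operatorname{span}_\C(v_1,\dots,v_i).
\end{equation}
This is clear for $i=0$. Assume it for $i-1$, and let $F$, $\rho$, $a$, and $n$
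be as above. Fix $\eta\in F_\C$ and a point $y\in\R$ at distance $\delta>0$ from
$v_i\cdot K$. Since $\rho(\zeta)-\zeta\in F_\C$, the induction hypothesis gives,
for $\zeta\in\Gamma$,
\begin{equation}\label{split}
  G(\zeta):=\int_{\{v_i\cdot x<y\}}e^{(\eta+\rho(\zeta))\cdot x}\,
     b(x,\zeta)\cdot d\sigma
  =-\int_{\{v_i\cdot x>y\}}e^{(\eta+\rho(\zeta))\cdot x}\,
     b(x,\zeta)\cdot d\sigma .
\end{equation}
Consider $\Phi(w):=e^{-yw}G(\zeta(w^{1/n}))$, with the principal root, on a
half-plane $\operatorname{Im}w\ge w_0$ with $w_0$ large. The factor
$b(x,\zeta(t))$ grows at most like a power of $|t|$. By \eqref{pole}, the
integrands which define $\Phi$ are therefore bounded by
\[
  \exp\bigl(\operatorname{Re}[(a\cdot x-y)w]+o(|w|)\bigr),
  \qquad |w|\to\infty,
\]
uniformly in $x\in K$. In particular $|\Phi(w)|\le Ce^{C|w|}$. On the line
$\operatorname{Im}w=w_0$ we have
\[
  \operatorname{Re}[(a\cdot x-y)w]=(v_i\cdot x-y)\operatorname{Re}w+O(1).
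\]
Using the first integral in \eqref{split} for $\operatorname{Re}w\ge0$ and the
second for $\operatorname{Re}w\le0$, we get $|\Phi(w)|\le Ce^{-\delta|w|/2}$ on
this line. Carlson's theorem yields $\Phi=0$. By the identity theorem on the
Riemann surface, $G=0$ on all of $\Gamma$.

It follows that
\[
  \int\varphi(v_i\cdot x)\,e^{(\eta+\rho(\zeta))\cdot x}\,
  b(x,\zeta)\cdot d\sigma=0,\qquad\zeta\in\Gamma,\ \eta\in F_\C,
\]
for every step function $\varphi$ whose jumps lie outside $v_i\cdot K$. As
$v_i\cdot K$ is nowhere dense, these step functions are uniformly dense in
$C(v_i\cdot K)$. We may thus take $\varphi(s)=e^{zs}$ with $z\in\C$. Replacing
$\eta$ by $\eta+\zeta-\rho(\zeta)$ gives \eqref{annih} for $i$.

\emph{Conclusion.} For $i=l$, \eqref{annih} holds for all $\eta\in W_\C$, and
$\zeta-c\in W_\C$ for $\zeta\in V$. By the Stone--Weierstrass theorem, $\sigma$
annihilates $g(\pi_Wx)e^{c\cdot x}b(x,\zeta)$ for all continuous $g$ and all
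$\zeta\in\Gamma$. By (b), the same holds for all $\zeta\in V$. We absorb the
factor $e^{(\zeta-c)\cdot x}$ into $g$ and use Theorem~\ref{thm.EP}(iii). This
shows that $\sigma$ annihilates $g(\pi_Wx)u(x)$ for all $u\in S(N)$.

Let $e\in E$. For each $x'\in W$ there is, by translation invariance, some
$u\in S(N)$ with $u=e$ on $x'+U$. A partition of unity on $\pi_WK$ now shows that
$g(\pi_Wx)e(x)$ is a uniform limit on $K$ of finite sums
$\sum g_\nu(\pi_Wx)u_\nu(x)$ with $g_\nu$ continuous and $u_\nu\in S(N)$. Hence
it is annihilated by $\sigma$, and the Hahn--Banach theorem completes the proof.
\end{proofof}

It remains to show that there are no other limits in probability. Duality is of
no use here, since $\cM$ has no non-zero continuous linear functionals. We use
differences instead. A \emph{flow} is an action on $\cM$ of the form
\[
  (T_tu)(x)=e^{-\gamma t}u(x+th),\qquad h\in\R^d\setminus\{0\},\ \gamma\in\C,
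\]
with generator $\partial_T:=h\cdot\nabla-\gamma$. Flows commute with each other
and preserve every block. On smooth functions we have
\begin{equation}\label{generator}
  T_t-1=\int_0^tT_r\,\partial_T\,dr .
\end{equation}
We call $T$ \emph{transversal} to a block if $h\cdot\zeta-\gamma$ does not vanish
identically on its carrier.

\begin{lemma}\label{lem.flow}
Let $B$ be a block and $T$ be a flow.
\begin{enumerate}
\item $\HH^p(T,B)=0$ for $p\ge2$. If $B$ is the sum of two blocks with the same
  carrier, then every cocycle in $B$ is a sum of cocycles in these blocks.
\item If $T$ is transversal to $B$, then $\HH^1(T,B)=0$,
  $\partial_TB^\infty=B^\infty$, and $B^T$ is either $\{0\}$ or a block of
  smaller rank.
\item If $T$ is transversal to $B$ and $C\subset B$ is a block, then there is a
  block $C'$ of the same rank as $C$ with
  \[
    \{g\in B:\ T_tg-g\in C\text{ for all }t\}=C'+B^T.
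  \]
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma~\ref{lem.flow}}
Parts (i) and (ii). Let $B=B(W,E)$, where $E$ is constant along $W$. Suppose
first that $h':=\pi_Wh\ne0$. Put $s(x):=h'\cdot x/|h'|^2$, so that
$s(x+th)=s(x)+t$, and define
\[
  \tilde e(x):=e^{\gamma s(x)}e\bigl(x-s(x)h\bigr)=(T_{-s(x)}e)(x),
  \qquad e\in E.
\]
These functions are fixed by $T$. They form a translation invariant space
$\widetilde E$ of exponential polynomials with a common exponent. Since $s$
depends only on $\pi_Wx$ and $T_{-s}$ is invertible on $E$, we have
$B=B(W,\widetilde E)$. In this representation $T$ only translates the
coefficients in the direction $h'$. Hence $B^T=B(W\cap h^\perp,\widetilde E)$
and $B\cong L_0(\R,B^T)$ with the translation action, and $\partial_T$ acts on
smooth coefficients as $h'\cdot\nabla$. All assertions now follow from
Theorem~\ref{thm.Moore}(iii) and integration along $h'$.

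If $h\in W^\perp$, then $T$ acts pointwise on $B\cong L_0(W,E)$, and (i) follows
from Theorem~\ref{thm.Moore}(iv). The only eigenvalue of $\partial_T$ on $E$ is
$h\cdot c-\gamma$. If $T$ is transversal, then $\partial_T$ is invertible on $E$,
and (ii) holds with $B^T=\{0\}$.

Part (iii). If $T$ is transversal to $C$, then $\HH^1(T,C)=0$, and we take
$C'=C$. Otherwise write $C=B(W',E')$. Then $W'\subset W$, $h\perp W'$, and
$\partial_T$ is nilpotent on $E'$. Moreover, $h\cdot\zeta-\gamma$ vanishes
somewhere but not everywhere on the carrier of $B$. Hence $h'\neq0$, and $s$ is
defined. For $e\in E'$, the finite sum
\[
  Je:=-\sum_{i\ge0}\frac{(-s)^{i+1}}{(i+1)!}\,\partial_T^{\,i}e
\]
lies in $B^\infty$ and satisfies $\partial_TJe=e$. Let $E''$ be the span of all
translates of $JE'$. It has finite dimension, $E''\subset B^\infty$, and
$\partial_TE''=E'$. Put $C':=B(W',E'')\subset B$. The flow commutes with
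multiplication by functions of $\pi_{W'}x$. By \eqref{generator} and
Theorem~\ref{thm.Moore}(iv), the maps $t\mapsto T_tg-g$ with $g\in C'$ are
therefore exactly the cocycles in $C$. This proves (iii).
\end{proofof}

\begin{lemma}\label{lem.closed}
Let $B_1,\dots,B_r$ be arbitrary blocks and $A:=B_1+\dots+B_r$. Then:
\begin{enumerate}
\item $A$ is closed in $\cM$.
\item For every flow $T$ we have $\HH^p(T,A)=0$ for $p\ge2$, and every cocycle
  in $A$ is a sum of cocycles in $B_1,\dots,B_r$.
\item $A\cap C^\infty=B_1^\infty+\dots+B_r^\infty$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma~\ref{lem.closed}}
We use induction on the largest rank $l$ and, for fixed $l$, on the number of
distinct carriers of rank $l$. The induction starts with the empty sum. By
Lemma~\ref{lem.flow}(i), we may merge blocks with equal carriers. So assume that
the carriers are distinct and that $B:=B_1$ has rank $l$.

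\emph{Isolating one block.} Let $j\ge2$, and write $B_j=B(W_j,E_j)$ with
exponent $c_j$. The carrier of $B$ is not contained in that of $B_j$. Hence there
is $h\in W_j^\perp$ such that the flow with parameters $h$ and
$\gamma=h\cdot c_j$ is transversal to $B$. Its generator is nilpotent on $E_j$,
so every sufficiently long product of its differences annihilates $B_j$.
Collecting these flows with repetitions, we obtain flows $T^1,\dots,T^n$, all
transversal to $B$, such that
\[
  D^i_t:=(T^1_{t_1}-1)\cdots(T^i_{t_i}-1),\qquad t\in\R^i,
\]
annihilates $B_2,\dots,B_r$ for $i=n$ and all $t$. Put
$Z_i:=\{g\in B:D^i_tg=0\text{ for all }t\}$. We claim that, for $0\le i\le n$,
\begin{itemize}
\item[(a)] $Z_i$ is a finite sum of blocks of rank less than $l$;
\item[(b)] the map $g\mapsto(D^i_tg)_t$ induces a topological embedding of
  $B/Z_i$ into $L_0(\R^i,B)$.
\end{itemize}
Both statements are trivial for $i=0$, where $Z_0=\{0\}$. Assume them for some
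$i<n$, write $Z_i=\sum_\nu C_\nu$ as in (a), and put $T:=T^{i+1}$. The lemma
holds for this sum by the main induction hypothesis. We have
\[
  Z_{i+1}=\{g\in B:\ T_tg-g\in Z_i\text{ for all }t\}.
\]
For $g\in Z_{i+1}$, the cocycle $T_tg-g$ is a sum of cocycles in the blocks
$C_\nu$. Since $\HH^1(T,B)=0$, each of them has the form $T_tg_\nu-g_\nu$ with
$g_\nu\in B$, and $g-\sum_\nu g_\nu\in B^T$. Lemma~\ref{lem.flow}(iii) thus gives
$Z_{i+1}=B^T+\sum_\nu C_\nu'$, which proves (a).

Furthermore, $\HH^1(T,B)=0$ and $\HH^2(T,Z_i)=0$, so the long exact sequence
gives $\HH^1(T,B/Z_i)=0$. The continuous map $g\mapsto(T_tg-g)_t$ therefore
sends $B$ onto the space of all cocycles in $B/Z_i$. This space is closed in
$L_0(\R,B/Z_i)$, and the null space of the map is $Z_{i+1}$. By the open mapping
theorem, we obtain an embedding of $B/Z_{i+1}$ into $L_0(\R,B/Z_i)$. By (b) for
$i$, the latter space embeds into $L_0(\R,L_0(\R^i,B))=L_0(\R^{i+1},B)$. This
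proves (b).

Now put $Z:=Z_n$, $D_t:=D^n_t$, and $A':=Z+B_2+\dots+B_r$. By (a), the induction
hypothesis applies to $A'$. We have $A=B+A'$. Since all $D_t$ annihilate $A'$, we
also have $B\cap A'=Z$.

Part (i). Let $g_\nu+a_\nu\to u$ in $\cM$, where $g_\nu\in B$ and $a_\nu\in A'$.
Then $D_tg_\nu\to D_tu$ for every $t$. By (b), the classes of the $g_\nu$ form a
Cauchy sequence in the complete space $B/Z$. After moving suitable elements of
$Z$ from $g_\nu$ to $a_\nu$, we may assume that $g_\nu\to g\in B$. Then
$a_\nu\to u-g$, and $u-g\in A'$ because $A'$ is closed.

Part (ii). By (i), the sequence $0\to Z\to B\oplus A'\to A\to0$ is an exact
sequence of Polish modules. For every flow, the cohomology of the first two
modules vanishes in all degrees $p\ge2$. Hence the same is true for $A$, and
$\HH^1(T,B\oplus A')\to\HH^1(T,A)$ is surjective. As coboundaries can always be
lifted, every cocycle in $A$ is the sum of a cocycle in $B$ and a cocycle in
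$A'$. The latter splits by the induction hypothesis, and the blocks of $Z$ are
contained in $B$.

Part (iii). Let $u=g+a$ be smooth, where $g\in B$ and $a\in A'$. Then
$D_tu=D_tg\in B^\infty$ for all $t$. Differentiation in $t_1,\dots,t_n$ at $t=0$
gives $\partial_{T^1}\cdots\partial_{T^n}u\in B^\infty$. By
Lemma~\ref{lem.flow}(ii), there is $\tilde g\in B^\infty$ with
$\partial_{T^1}\cdots\partial_{T^n}(u-\tilde g)=0$. Now \eqref{generator} gives
$D_t\tilde g=D_tu=D_tg$, so $g-\tilde g\in Z$. Therefore
$u-\tilde g\in A'\cap C^\infty$, and the induction hypothesis completes the
proof.
\end{proofof}

We are now in a position to describe the closure. It is convenient to state the
result for $H+iH$. The closure of $H$ itself consists of the real-valued elements
of the closure of $H+iH$.

\begin{theorem}\label{thm.closure}
Let $k$ be a kernel for the system $N$, with RKHS $H$. Let $N^\flat$ be the
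relaxed system, and let $B_1,\dots,B_r$ be the blocks in Lemma~\ref{lem.relax}.
Let $\PP$ be a Borel probability measure on $\R^d$.
\begin{enumerate}
\item The spaces $H+iH$, $S(N)$, and $S(N^\flat)$ have the same closure in
  $L_0(\PP,\C^m)$.
\item If $\PP$ is equivalent to Lebesgue measure, then this closure equals
  $B_1+\dots+B_r$. A locally integrable function belongs to it if and only if it
  solves $N^\flat$ in the sense of distributions.
\end{enumerate}
\end{theorem}

The assertions about $S(N)$ do not involve the kernel and hold for every system.
By (ii) and Theorem~\ref{thm.EP}(i), an equation $q(\partial)u=0$ is satisfied by
all locally integrable limits if and only if $q\in N^\flat$. In particular,
$N^\flat$ does not depend on the primary decomposition.

\begin{proofof}{Theorem~\ref{thm.closure}}
Part (i). The first two spaces have the same closure by definition, and
$S(N)\subset S(N^\flat)$. For the converse, fix $\varepsilon>0$ and let $v$ run
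through the finitely many vectors which Lemma~\ref{lem.extension} provides for
$j=1,\dots,r$. The distribution of $v\cdot x$ has at most countably many atoms.
Hence there are dense open sets $O_v\subset\R$ for which $\PP(v\cdot x\in O_v)$
is as small as we like. Removing the sets $\{v\cdot x\in O_v\}$ from a large
closed ball, we obtain a compact set $K$ with $\PP(K)>1-\varepsilon$ for which
all $v\cdot K$ are nowhere dense. By Lemmas~\ref{lem.relax}
and~\ref{lem.extension}, every element of $S(N^\flat)$ is a uniform limit on $K$
of elements of $\sum_jS(N_j)=S(N)$.

Part (ii). Here $L_0(\PP,\C^m)=\cM$. Each $B_j^\infty$ is dense in $B_j$, and
$A:=B_1+\dots+B_r$ is closed by Lemma~\ref{lem.closed}(i). Hence $A$ is the
closure of $S(N^\flat)$.

Let $u\in A$ be locally integrable, and let $\varphi$ be a test function. Then
$u*\varphi$ is a local $L_1$ limit of linear combinations of translates of $u$,
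so it belongs to $A$. Lemmas~\ref{lem.closed}(iii) and~\ref{lem.relax} give
$u*\varphi\in S(N^\flat)$. As $\varphi$ is arbitrary, $u$ solves $N^\flat$.
Conversely, a locally integrable solution of $N^\flat$ is the local $L_1$ limit
of its mollifications, and these lie in $S(N^\flat)$.
\end{proofof}

The second theorem describes when no constraint is left.

\begin{theorem}\label{thm.dense}
Let $k$ be a kernel for the system $N$, with RKHS $H$. Let $M>0$, and let
$\lambda_n>0$ satisfy $\lambda_n\to0$ and $n\lambda_n\to\infty$. Then the
following statements are equivalent.
\begin{enumerate}
\item $N$ contains no element of the form
\begin{equation}\label{transport}
  \ell\prod_{i=1}^{\nu}(h_i\cdot\zeta-\gamma_i),\qquad
  \nu\ge0,\quad \ell\in\C^m\setminus\{0\},\quad h_i\in\R^d\setminus\{0\},\quad
  \gamma_i\in\C.
\end{equation}
\item $H$ is dense in $L_0(\PP,\R^m)$ for every $\PP$.
\item $H$ is dense in $L_0(\PP,\R^m)$ for some $\PP$ which is not singular with
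  respect to Lebesgue measure.
\item $k$ is strictly positive definite.
\item For every distribution of $(X,Y)$ on $\R^d\times[-M,M]^m$, the clipped
  minimizers $\widehat f_n$ of \eqref{RERM} satisfy
  $\|\widehat f_n-f^*\|_{L_2(\PP_X)}\to0$ in probability, where
  $f^*(x)=\mathbb{E}(Y\,|\,X=x)$.
\end{enumerate}
\end{theorem}

Note that the clipping in \eqref{RERM} takes place inside the loss, so the
problem is not convex. Ordinary least squares behaves differently. If
$0\ne q\in N$ and $\varphi\neq0$ is a test function, then the real and imaginary
parts of the vector field $(q_i(-\partial)\varphi)_{i\le m}$ are orthogonal to
$H$ for the uniform distribution on a large ball. If $f^*$ is a non-zero multiple
of one of them, the regularized population solution without clipping is zero for
every $\lambda$. We make no claim about learning rates.

\begin{proofof}{Theorem~\ref{thm.dense}}
(i)$\Rightarrow$(ii). Suppose that a constant vector $\ell\ne0$ belongs to all
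$N_j$ with $U_j=\{0\}$. For each remaining $j$ there is a factor
$h\cdot\zeta-\gamma$ with $h\ne0$ real which vanishes on $V_j$. Multiplying
$\ell$ by high powers of these factors gives an element \eqref{transport} of $N$,
contrary to (i). If $U_j=\{0\}$, then $N_j^\flat$ consists of the polynomials
with coefficients in $N_j\cap\C^m$. Hence $N^\flat=\{0\}$ and
$S(N^\flat)=C^\infty(\R^d,\C^m)$, and Theorem~\ref{thm.closure}(i) gives (ii).

Clearly (ii) implies (iii). Applied to finitely supported $\PP$, it also implies
(iv).

Assume now that (i) fails, and let $T^1,\dots,T^\nu$ be the flows belonging to
the factors in \eqref{transport}. By \eqref{generator}, we have
$\prod_i(T^i_{t_i}-1)(\ell\cdot u)=0$ for all $u\in S(N)$, and hence for all
$u\in H$. Choose the $t_i$ such that all $t_ih_i$ lie in one open half-space.
Expanding the product gives a relation
\begin{equation}\label{relation}
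  \ell\cdot u(x)=\sum_{I}a_I\,\ell\cdot u(x+z_I),\qquad
  z_I:=\sum_{i\in I}t_ih_i\ne0,
\end{equation}
where $I$ runs through the non-empty subsets of $\{1,\dots,\nu\}$. Pick
$w\in\R^m$ with $\ell\cdot w\ne0$. No $u\in H$ takes the value $w$ at $0$ and
vanishes at all $z_I$, so (iv) fails.

If $\PP$ is not singular, there is a bounded set $\Omega$ of positive Lebesgue
measure on which every $\PP$-null set is Lebesgue null. For small $t_i$, the set
$\Omega'$ of all $x\in\Omega$ with $x+z_I\in\Omega$ for every $I$ has positive
measure. Every element of the closure of $H$ satisfies \eqref{relation} Lebesgue
almost everywhere on $\Omega'$. Let $O$ be a ball whose diameter is less than all
$|z_I|$ and which meets $\Omega'$ in positive measure. Then $w\mathbf 1_O$
violates \eqref{relation} on $O\cap\Omega'$, so (iii) fails. Thus (i)--(iv) are
equivalent.

(ii)$\Rightarrow$(v). Put $\cR(f):=\mathbb{E}|Y-\widehat f(X)|^2$, and let
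$\cR_n$ be its empirical version. The loss is a sum of $m$ Lipschitz functions of
the coordinates of $f(X)$, and it is bounded by $4mM^2$. By (ii) and bounded
convergence, $\inf_H\cR=\cR(f^*)$. Comparison with $f=0$ gives
$\|f_n\|_H^2\le mM^2/\lambda_n$. The kernel is bounded on every compact set $K$.
The usual Rademacher bound for balls of an RKHS, see
\citet{BartlettMendelson2002}, applied to the loss times $\mathbf 1_K(x)$, thus
gives
\[
  \mathbb{E}\sup_{\|f\|_H^2\le mM^2/\lambda_n}|\cR_n(f)-\cR(f)|
  \le\frac{C_K}{\sqrt{n\lambda_n}}+8mM^2\,\PP_X(\R^d\setminus K).
\]
Hence the left-hand side tends to zero. For every fixed $g\in H$ we also have
$\cR_n(f_n)\le\cR_n(g)+\lambda_n\|g\|_H^2$, and the right-hand side tends to
$\cR(g)$ almost surely. It follows that
$\|\widehat f_n-f^*\|^2_{L_2(\PP_X)}=\cR(f_n)-\cR(f^*)\to0$ in probability.

(v)$\Rightarrow$(iv). Let $X$ be uniformly distributed on a finite set, and let
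$Y=f^*(X)$ take values in $(-M,M)^m$. By (v), $f^*$ is a limit of restrictions of
elements of $H$ to this set. These restrictions form a finite-dimensional vector
space, which therefore contains an open cube and hence all functions on the set.
\end{proofof}

\begin{example}[A single equation]
Let $m=1$, and let $N$ be generated by a non-constant polynomial $p$. The primary
components are generated by powers of the irreducible factors of $p$. If a factor
is a constant multiple of $h\cdot\zeta-\gamma$ with $h$ real, then
$N_j^\flat=N_j$. Otherwise $U_j=\{0\}$ and $N_j^\flat=\{0\}$. So there are only
two possibilities. If all factors are of the first kind, then the equation
$p(\partial)u=0$ passes to all locally integrable limits in Lebesgue measure. In
every other case its solutions are dense in probability for every $\PP$.

The wave equation in one space variable is of the first kind. The Klein--Gordon
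equation, the heat equation, the wave equation in at least two space variables,
and the Laplace and Helmholtz equations for $d\ge2$ are of the second kind.
\end{example}

\begin{example}[A system which survives in part]
Consider $\partial_1^2u=\partial_2\partial_3u$ and $\partial_3^2u=0$ on $\R^3$.
This system is primary, and its variety is the $\zeta_2$-axis. By
\citet[Example~2.3]{AitElManssourEtAl2021}, its solutions are
\[
  g_1+x_1g_2+(x_1^2g_3'+2x_3g_3)+(x_1^3g_4'+6x_1x_3g_4),
\]
where $g_1,\dots,g_4$ are smooth functions of $x_2$. Hence $E$ is spanned by $1$,
$x_1$, $x_1^2$, $x_1^3$, $x_3$, and $x_1x_3$. For a distribution with a positive
density, the closure consists of the combinations of these six monomials with
arbitrary measurable functions of $x_2$ as coefficients. The equation
$\partial_1^2u=\partial_2\partial_3u$ is lost, and the relaxed system is
\[
  \partial_3^2u=\partial_1^2\partial_3u=\partial_1^4u=0 .
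\]
\end{example}

\begin{example}[Vector fields]
Let $m=d\ge2$, and consider curl-free or divergence-free fields. For every
$\ell\ne0$ and generic $\zeta$ there is a solution $we^{\zeta\cdot x}$ with
$\ell\cdot w\ne0$: take $w=\zeta$ in the first case and a suitable $w$ with
$w\cdot\zeta=0$ in the second. Hence the system contains no element
\eqref{transport}. With the curl-free or the divergence-free Gaussian kernel,
\eqref{RERM} is therefore consistent for all bounded vector fields and all input
distributions.
\end{example}

\begin{example}[Stationary kernels]\label{ex.stationary}
Let $k(x,x')=\int e^{i\xi\cdot(x-x')}\,d\Lambda(\xi)$, where $\Lambda$ is a finite
symmetric measure whose support $\Sigma$ is semialgebraic. A compactly supported
measure $\sigma$ annihilates $H$ if and only if the entire function
$\int e^{\zeta\cdot x}\,d\sigma(x)$ vanishes on $i\Sigma$. Let $V$ be an
irreducible component of the Zariski closure of $i\Sigma$. The real dimension of
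$V\cap i\Sigma$ equals the complex dimension of $V$, see
\citet[Sect.~2.8]{BochnakEtAl1998}. Hence $i\Sigma$ contains a totally real
submanifold of maximal dimension in the regular part of $V$, and an entire
function which vanishes on $i\Sigma$ vanishes on $V$. By Theorem~\ref{thm.EP},
$k$ is thus a kernel for the ideal of all polynomials vanishing on $i\Sigma$.

Theorem~\ref{thm.dense} now shows that $H$ is dense in probability for every
$\PP$ if and only if $\Sigma$ is not contained in finitely many affine
hyperplanes. A one-dimensional spectrum is therefore enough in every dimension.
An example is $\Sigma=\{\pm(t,t^2,\dots,t^d):0\le t\le1\}$. Universality on a
ball, in contrast, requires that no non-zero polynomial vanishes on $\Sigma$.
\end{example}

\end{document}
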